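# AUC Optimization from Ordered Unlabeled Datasets: The Exact Price of Unknown Class Priors for the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking model can be learned from several unlabeled datasets when only the order of their class priors is known. With unlimited data this costs nothing under the 0-1 AUC risk, but models are trained with convex surrogates, for which it does have a cost. We ask how close a learner can come to the smallest true surrogate risk in a given class of bounded scorers, if it has unlimited data, knows only the order, and must return a member of the class. Each scorer is evaluated at its best scale. For the pairwise square loss, the optimal approximation factor is exactly $(1+\sqrt2)/2\approx1.207$ over arbitrary classes and exactly $7/2-\sqrt6\approx1.051$ over finite-dimensional linear classes. Explicit rules based on first and second moments attain both factors. For the hinge, logistic and exponential losses no finite factor is possible, even for linear scorers in the plane.

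## 1 Introduction

Weak supervision often comes as a comparison between groups: one region is known to have a higher disease rate than another, although neither rate is known. Xie, Liu, and Li (2023) studied AUC optimization from $m$ unlabeled datasets ordered in this way. Ranking one dataset above another gives an increasing affine function of the true AUC, so the order suffices to find the best scorer in any model class.

Their algorithm, U$^m$-AUC, minimizes a pairwise square loss in place of the 0-1 loss. The affine relation extends to symmetric losses (Charoenphakdee, Lee, and Sugiyama 2019), but a convex symmetric loss must be affine (van Rooyen, Menon, and Williamson 2015). For the usual convex losses, the best scorer in a restricted class therefore depends on class priors that the data do not determine.

We ask how much this dependence has to cost. The *price* of unknown priors is the best factor by which the optimal true surrogate risk can be approximated from the order alone. A multiplicative guarantee is useful because the surrogate risk bounds the AUC risk. If the class contains a scorer with small surrogate risk, a finite price ensures that the learner returns a good ranking.

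Our contributions are the following. Prices refer to unlimited data, bounded scorers evaluated at their best scale, and learners whose output lies in the given class.

- We give a mean-variance objective whose maximizers do not depend on the priors. It attains the factor $(1+\sqrt2)/2$ for the square loss on every class, and no learner can guarantee less. We also prove a finite-sample bound.
- For finite-dimensional linear classes, one eigenvalue computation and one linear solve attain the optimal factor $7/2-\sqrt6$. The factor of U$^m$-AUC on these classes is unbounded.
- Every nonincreasing convex surrogate that tends to zero has infinite price. Among convex surrogates with infimum zero that satisfy a doubling condition, the price is finite exactly when the two tails of the loss are comparable.

Section 2 defines the price, and Section 3 presents the methods and their analysis. Section 4 compares them with U$^m$-AUC. Section 5 discusses related works and Section 6 concludes. Proofs are in the Appendix.

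## 2 Preliminary

Let $p_P\ne p_N$ be the class-conditional distributions. We observe $m\ge2$ independent datasets, the $i$-th consisting of $n_i$ i.i.d. draws from
$$p_i=\pi_ip_P+(1-\pi_i)p_N,\qquad 1\ge\pi_1\ge\dots\ge\pi_m\ge0,\quad \pi_1>\pi_m. \tag{1}$$
A pair $(p_P,p_N)$ is *compatible* with $p_1,\dots,p_m$ if (1) holds for some priors. We make no assumption that would single out one compatible pair.

All scorers are bounded and measurable. For a signed measure $q$ we write $qf=\int f\,dq$. If $q$ has total mass one, we put $\operatorname{Var}_qf=q(f^2)-(qf)^2$, which may be negative.

Let $x\sim p_P$ and $x'\sim p_N$ be independent. The AUC risk $R_{PN}(f)$ is the probability that $f(x)<f(x')$, with ties counted one half. A *surrogate* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\inf_{z>0}\ell(z)=0$. Define
$$\mathcal E_\ell(f)=\mathbb E\,\ell(f(x)-f(x')),\qquad R_\ell(f)=\inf_{a\ge0}\mathcal E_\ell(af).$$
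We optimize over the scale because a positive rescaling does not change the ranking. Since $\ell\ge1$ on $(-\infty,0]$,
$$R_{PN}(f)\le R_\ell(f)\le1.$$
For a class $\mathcal F$, let $R_\ell^*=\inf_{f\in\mathcal F}R_\ell(f)$.

**Definition (Price).** A factor $C$ is *achievable* on $\mathcal F$ if, for all $p_1,\dots,p_m$ of the form (1) and all $\varepsilon>0$, a single $f\in\mathcal F$ satisfies $R_\ell(f)\le CR^*_\ell+\varepsilon$ under every compatible pair. $\operatorname{Price}_{\rm all}(\ell)$ is the infimum of the factors achievable on all classes. $\operatorname{Price}_{\rm lin}(\ell)$ is the infimum of those achievable on all classes $\{w^\top\phi:w\in\mathbb R^d\}$ with $d<\infty$ and $\phi$ bounded.

Known priors determine $p_P$ and $p_N$ through (1), so they give the factor 1. Each of our lower bounds exhibits two compatible pairs such that no member of $\mathcal F$ is good for both. The data have the same law under both pairs. Hence every learner with outputs in $\mathcal F$, randomized or not, fails with probability at least $1/2$ under one of them, at every sample size.

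We will use three elementary identities. First, if $Q_0,Q_1$ have mass one and $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$, then for all real $\lambda$,
$$\operatorname{Var}_{Q_\lambda}f=(1-\lambda)\operatorname{Var}_{Q_0}f+\lambda\operatorname{Var}_{Q_1}f+\lambda(1-\lambda)(Q_1f-Q_0f)^2. \tag{2}$$
Second, let $\delta=p_Pf-p_Nf$ and let $v_P,v_N$ be the class variances of $f$. For the square loss $(1-z)^2$,
$$\mathcal E_{\rm sq}(f)=(1-\delta)^2+v_P+v_N,\qquad R_{\rm sq}(f)=\frac{v_P+v_N}{v_P+v_N+\delta^2}\ \text{ if }\delta>0, \tag{3}$$
and $R_{\rm sq}(f)=1$ if $\delta\le0$. Third, if $(p_P,p_N)=(Q_{c+h},Q_{c-h})$ with $h>0$, and $Q_1f-Q_0f=1$, then (2) and (3) give
$$R_{\rm sq}(f)=\frac{\operatorname{Var}_{Q_c}f-h^2}{\operatorname{Var}_{Q_c}f+h^2}. \tag{4}$$

## 3 Prior-Free Square Loss Minimization: The Method

Fix weights $\omega_i>0$ with sum one, and weights $z_{ij}\ge0$ for $i<j$ with sum one and $z_{1m}>0$. Define the pooled distribution and the contrast
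$$\mu=\sum_i\omega_ip_i,\qquad \nu=\sum_{i<j}z_{ij}(p_i-p_j)=\sum_ik_ip_i,$$
where $k_i=\sum_{j>i}z_{ij}-\sum_{j<i}z_{ji}$. Then $\nu=s(p_P-p_N)$ for the unknown number $s=\sum_{i<j}z_{ij}(\pi_i-\pi_j)\in(0,1]$.

The data thus reveal the oriented line $\Lambda=\{\mu+t\nu:t\in\mathbb R\}$ through $p_N$ and $p_P$. They do not reveal where these two points lie on it.

### 3.1 A Prior-Free Objective for Arbitrary Models

By (4), the square risk depends on the variance at the unknown midpoint of $p_N$ and $p_P$. We replace it with the largest variance on the whole line, including the signed measures on it. Define
$$\rho(f)=\frac{\delta}{2\sqrt{\max_{q\in\Lambda}\operatorname{Var}_qf}}\ \text{ if }\delta>0,\qquad \rho(f)=0\ \text{ otherwise}.$$
Its observable counterpart uses three statistics:
$$A=\nu f,\qquad \sigma^2=\operatorname{Var}_\mu f,\qquad B=\nu(f^2)-2(\mu f)(\nu f).$$
Let $\Phi(A,v,B)=A^2/\sqrt{4A^2v+B^2}$ for $A>0$, and $\Phi=0$ for $A\le0$. The proposed objective is
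$$J(f)=\Phi(A,\sigma^2,B).$$
Its empirical version takes time linear in the sample size to evaluate. Finally, let
$$\psi(r)=\frac{1-(1-r)^2}{1+(1-r)^2},\qquad 0\le r\le1,$$
which is an increasing function.

**Theorem 1 (Prior-free bounds on the square risk).** *For every scorer $f$ and every compatible pair, $J(f)=s\rho(f)$ and*
$$1-\rho(f)\le R_{\rm sq}(f)\le\psi(1-\rho(f)).$$

The priors thus affect $J$ only through a positive factor common to all scorers, just as they affect $\mathrm{AUC}-1/2$. Moreover, $\rho$ nearly determines the true square risk.

**Theorem 2 (Price for arbitrary models).** *Any maximizer $\hat f$ of $J$ over a class $\mathcal F$ satisfies, under every compatible pair and with $r=R^*_{\rm sq}$,*
$$R_{PN}(\hat f)\le R_{\rm sq}(\hat f)\le\psi(r)\le\min\Big\{r+\frac{r^2}2,\ \frac{1+\sqrt2}{2}\,r\Big\}.$$
*Conversely, for every $m\ge2$ and $r\in(0,2/3)$ there are a two-element class and two pairs compatible with the same datasets, both with $R^*_{\rm sq}=r$, such that each scorer has risk $\psi(r)$ under one of the pairs. Consequently,*
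$$\operatorname{Price}_{\rm all}({\rm sq})=\frac{1+\sqrt2}2.$$

When the class contains a good scorer, the cost of not knowing the priors is therefore of second order.

### 3.2 An Optimal and Efficient Rule for Linear Models

A linear class lets the learner compromise between scorers, and it also restricts where the classes can lie on $\Lambda$. Assume that $\operatorname{Cov}_\mu\phi\succ0$ and $\nu\phi\ne0$. Neither assumption loses generality. A direction of zero variance under $\mu$ is almost surely the same constant in both classes and can be removed, and if $\nu\phi=0$ then every scorer has risk 1.

Let $M(q)=q\big[(1,\phi)(1,\phi)^\top\big]$, viewing $(1,\phi)$ as a column vector. Both classes lie on the segment of $\Lambda$ where $M(q)\succeq0$. Algorithm 1 computes a linear discriminant at a point near the middle of this segment, shifted slightly toward the data.

> **Algorithm 1**
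>
> **Input:** $M(\mu)$ and $M(\nu)$.
>
> 1. Compute the extreme eigenvalues $e_{\min}<0<e_{\max}$ of $M(\mu)^{-1}M(\nu)$. Put $t_-=-1/e_{\max}$ and $t_+=-1/e_{\min}$.
> 2. Put $Q_0=\mu+t_-\nu$, $Q_1=\mu+t_+\nu$ and $\lambda_0=-t_-/(t_+-t_-)$, so that $\mu=Q_{\lambda_0}$.
> 3. Put $\hat\lambda=\frac12+\frac\gamma2\operatorname{clip}(\lambda_0-\frac12)$, where $\gamma=(4-\sqrt6)/3$ and $\operatorname{clip}$ is the projection onto $[-\frac15,\frac15]$.
> 4. Put $\hat w=(\operatorname{Cov}_{Q_{\hat\lambda}}\phi)^{-1}\nu\phi$.
>
> **Output:** $\hat f=\hat w^\top\phi$.

With empirical moments from $n=\sum_in_i$ points, this takes one pass and $O(nd^2+d^3)$ operations.

**Theorem 3 (Price for linear models).** *Under every compatible pair, the output of Algorithm 1 satisfies $R_{\rm sq}(\hat f)\le(\frac72-\sqrt6)R^*_{\rm sq}$. For every $m\ge2$, no smaller factor is achievable on all two-dimensional linear classes. Consequently,*
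$$\operatorname{Price}_{\rm lin}({\rm sq})=\frac72-\sqrt6.$$
*For fixed distributions, features and weights, using empirical moments adds $O_P((\min_in_i)^{-1/2})$ to the bound.*

Not knowing the priors thus raises the square risk of a linear model by at most about 5.1%, however skewed they are.

### 3.3 Theoretical Analysis: Finite Samples and Other Losses

Let $\hat A,\hat\sigma^2,\hat B$ be computed from the empirical distributions of the datasets. For $\epsilon>0$, define the conservative estimate
$$\hat J_\epsilon(f)=\Phi(\hat A-\epsilon,\ \hat\sigma^2+\epsilon,\ |\hat B|+\epsilon).$$

**Theorem 4 (Finite-sample bound).** *Suppose that $\hat A,\hat\sigma^2,\hat B$ are within $\epsilon$ of $A,\sigma^2,B$ for all $f\in\mathcal F$. Then any maximizer $\hat f$ of $\hat J_\epsilon$ over $\mathcal F$ satisfies*
$$R_{PN}(\hat f)\le R_{\rm sq}(\hat f)\le\psi\Big(\min\Big\{1,\ \inf_{f\in\mathcal F}\mathcal E_{\rm sq}(f)+\frac{32\epsilon}s\Big\}\Big).$$
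*In particular, let $\mathcal F=\{\langle w,\phi(\cdot)\rangle:\|w\|\le C_w\}$ in a separable Hilbert space, with $\|\phi\|\le C_x$ and $C=C_wC_x\ge1$. Then the hypothesis holds with probability at least $1-\theta$ for*
$$\epsilon=7C^2\big(1+\sqrt{2\ln(4/\theta)}\big)\sqrt{\textstyle\sum_i(\omega_i^2+k_i^2)/n_i}.$$

The comparator here is the unscaled risk $\inf_{\mathcal F}\mathcal E_{\rm sq}$, which is the target of supervised training over the ball. The learner does not need to know $s$.

The next theorem identifies the property of the square loss that makes a finite price possible.

**Theorem 5 (Losses with finite price).** *Let $\ell$ be a surrogate and $L=1+\ell$.*

*(a) If $L(y-y')\le\kappa L(y)L(y')$ for all real $y,y'$, then $\operatorname{Price}_{\rm all}(\ell)\le4\kappa$.*

*(b) If $\sup_z\ell(-\eta z)/L(z)=\infty$ for every $\eta>0$, then $\operatorname{Price}_{\rm lin}(\ell)=\infty$, already in dimension two. This covers every nonincreasing surrogate.*

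*(c) Suppose that $L(2z)\le D\,L(z)$ for some $D$ and all $z$. Then each of the two prices is finite if and only if $\sup_zL(-z)/L(z)<\infty$.*

Thus $|1-z|^p$ has finite price for every $p\ge1$. The hinge, squared hinge, logistic and exponential losses have infinite price.

## 4 Comparison with U$^m$-AUC

Our comparison is analytic, and we report no experiments. For each $k<m$, U$^m$-AUC trains a square-loss scorer to rank the first $k$ datasets above the rest. It then averages these $m-1$ scorers.

**Proposition 6 (Rare positives).** *For every $\theta\in(0,1/2)$ there are finitely supported $p_P,p_N$ on $\mathbb R^2$ and a number $\pi_0>0$ with the following properties. The linear class has $R^*_{\rm sq}<\theta$ and contains a scorer with AUC one. Yet whenever $\pi_1\le\pi_0$, the population solution of U$^m$-AUC with linear scorers has $R_{PN}\ge1-\theta$.*

On the same distributions, Algorithm 1 has $R_{PN}<1.051\,\theta$. The consistency of the 0-1 U$^m$ risk therefore does not carry over to its square surrogate on a restricted class. The table collects the worst-case factors.

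| Loss and information | Linear classes | Arbitrary classes |
|---|---|---|
| Any surrogate, known priors | $1$ | $1$ |
| Square, order only, optimal rule | $7/2-\sqrt6$ | $(1+\sqrt2)/2$ |
| Square, order only, U$^m$-AUC | $\infty$ | $\infty$ |
| Nonincreasing surrogate, order only, any rule | $\infty$ | $\infty$ |

## 5 Related Works

**Learning from unlabeled datasets.** Scott and Zhang (2020) and Lu et al. (2021) assume known priors. Wu et al. (2023) need only one comparison between priors, and estimate the priors under irreducibility assumptions. Blanchard et al. (2016) describe the compatible pairs and single out the maximally denoised one, which we use to prove Theorem 5(a). Our guarantees hold for all compatible pairs at once.

**Robust losses.** Menon et al. (2015) showed that AUC is immune to mutual contamination, and Charoenphakdee, Lee, and Sugiyama (2019) extended this to symmetric losses. The convex symmetric loss of van Rooyen, Menon, and Williamson (2015) is unbounded below and can give inaccurate classifiers (Long and Servedio 2021). Manwani and Sastry (2013) proved that linear least squares tolerates uniform label noise, and Patrini et al. (2016) gave additive, distribution-dependent bounds under asymmetric noise. Long and Servedio (2010) showed that minimizing a convex potential on noisy data can fail. Theorem 5(b) borrows their use of a point with a large margin, but applies to every learner with outputs in the class. We are not aware of earlier optimal approximation factors for surrogate risks under unknown priors.

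**AUC optimization.** The mean-variance form (3) underlies the methods of Ying, Wen, and Lyu (2016) and Yuan et al. (2021). Discriminants built from weighted combinations of two covariance matrices go back to Anderson and Bahadur (1962). The new element of Algorithm 1 is the optimal choice of the weight when neither class covariance is identifiable.

## 6 Conclusion

For the pairwise square loss, replacing the class priors by their order costs a factor of exactly $(1+\sqrt2)/2$ over arbitrary classes and $7/2-\sqrt6$ over finite-dimensional linear classes. For nonincreasing surrogates the cost is unbounded.

These lower bounds concern surrogate risk and outputs within the class. They do not limit the attainable AUC, which can be targeted by nonconvex optimization or by validating over candidate priors. We also make no claim that $J$ can be maximized efficiently over nonlinear models.

## Appendix

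### A Proof of Theorem 1

We have $A=s\delta$. If $\delta\le0$, then $J=\rho=0$ and $R_{\rm sq}=1$, so the claims hold. Let $\delta>0$. Expanding gives
$$\operatorname{Var}_{\mu+t\nu}f=\sigma^2+tB-t^2A^2.$$
The maximum over $t$ is $\sigma^2+B^2/(4A^2)$, which yields $J=s\rho$.

Now compute the same maximum from (2), with $Q_0=p_N$ and $Q_1=p_P$. It equals $v_N+(v_P-v_N+\delta^2)^2/(4\delta^2)$. With $V=(v_P+v_N)/\delta^2$ and $W=(v_P-v_N)/\delta^2$, this means
$$\rho^{-2}=1+2V+W^2.$$
Since $|W|\le V$, we get $1+2V\le\rho^{-2}\le(1+V)^2$, and in particular $\rho\le1$. By (3), $R_{\rm sq}=V/(1+V)$. The upper bound on $\rho^{-2}$ gives $R_{\rm sq}\ge1-\rho$. The lower bound gives $R_{\rm sq}\le(1-\rho^2)/(1+\rho^2)=\psi(1-\rho)$. ∎

### B Proof of Theorem 2

**Upper bound.** By Theorem 1, $\rho(\hat f)=\sup_{\mathcal F}\rho\ge1-r$, so $R_{\rm sq}(\hat f)\le\psi(r)$. With $t=1-r$,
$$\psi(r)=r\,\frac{1+t}{1+t^2}=r\Big(1+\frac{rt}{1+t^2}\Big).$$
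The last form is at most $r+r^2/2$. The factor $(1+t)/(1+t^2)$ has maximum $(1+\sqrt2)/2$, attained at $t=\sqrt2-1$.

If $J$ has no maximizer, choose $f$ with $J(f)\ge(1-\varepsilon')\sup J$. Then $\rho(f)\ge1-r-\varepsilon'$ under every compatible pair. As $\psi$ is uniformly continuous, the factor is still achievable.

**A family of instances.** Let $Q_0$ be uniform on the two points $(\pm\sqrt\alpha,0)$, and let $Q_1$ be uniform on $(1,1\pm\sqrt\alpha)$. For $f_w(x)=wx_1+(1-w)x_2$ we have $Q_1f_w-Q_0f_w=1$ and
$$\operatorname{Var}_{Q_c}f_w=\alpha\big[(1-c)w^2+c(1-w)^2\big]+c(1-c). \tag{5}$$
For $c\in(1/4,1/2)$, consider the pairs
$$\text{I}:\ (p_P,p_N)=(Q_{2c},Q_0),\qquad \text{II}:\ (p_P,p_N)=(Q_1,Q_{1-2c}).$$
Both are compatible with $p_i=Q_{\lambda_i}$ for any $2c\ge\lambda_1>\dots>\lambda_m\ge1-2c$. By (4) and (5), the risk of $f_w$ under II equals the risk of $f_{1-w}$ under I.

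**Lower bound.** Given $r\in(0,2/3)$, take $\alpha=r/(2-r)\in(0,1/2)$, $c=(1-\alpha)/2$ and $\mathcal F=\{f_0,f_1\}$. Under I, formula (4) with $h=c$ gives
$$R_{\rm sq}(f_0)=\frac{2\alpha}{1+\alpha}=r,\qquad R_{\rm sq}(f_1)=\frac{(1+\alpha)^2-(1-\alpha)^2}{(1+\alpha)^2+(1-\alpha)^2}=\psi(r).$$
Under II the two values are exchanged. Taking $r=2-\sqrt2<2/3$ gives the price. ∎

### C Proof of Theorem 3

Put $K=2+\sqrt6$, so that $1+K^{-2}=7/2-\sqrt6$. Let $u_0=\gamma/5=0.10336\ldots$ and $U(z)=-\gamma\operatorname{clip}(z-\frac12)$. Define
$$H(u,z)=\sqrt{(1-u^2)(1+z)}+(1+uz)\sqrt{\frac z{1-z}}.$$

**Lemma 7.** *If $0\le z<1$ and $-u_0\le u\le U(z)$, then $K|u+z|\le H(u,z)$.*

*Proof.* If $u+z\le0$, then $K|u+z|\le Ku_0<\sqrt{1-u_0^2}\le H$. It remains to show that $\Psi(u,z)=H(u,z)-K(u+z)$ is nonnegative.

For $z\le0.7$ and $|u|\le u_0$,
$$\partial_u\Psi\le u_0\sqrt{1.7/(1-u_0^2)}+0.7\sqrt{7/3}-K<0.$$
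For $z\ge0.7$, the hypothesis forces $u=U(z)=-u_0$. So it suffices to treat $u=U(z)$, which we do on three intervals.

*Case $0.3\le z\le0.7$.* Write $z=\frac12+e$ and $u=-\gamma e$, with $|e|\le\frac15$. Taylor's theorem gives $\sqrt{3/2+e}\ge\sqrt{3/2}+e/\sqrt6-0.085e^2$. Also $\sqrt{1-u^2}\ge1-0.51u^2$ and $0.51\gamma^2\sqrt{1.7}<0.18$. Hence
$$\sqrt{(1-u^2)(1+z)}\ge\sqrt{3/2}+e/\sqrt6-0.27e^2.$$
For the second term of $H$, put
$$P=(1+2e)(1+uz)=1+(2-\gamma/2)e-2\gamma e^2(1+e).$$
That term equals $P/\sqrt{1-4e^2}$, so it is at least
$$P(1+2e^2)=1+(2-\gamma/2)e+2e^2\big(P-\gamma(1+e)\big).$$
We have $P\ge1+2e$ for $e\le0$, and $P\ge0.9(1+2e)$ for $e\ge0$. In both cases $P-\gamma(1+e)\ge0.18$. Finally,
$$\sqrt{3/2}+1=\frac K2,\qquad \frac1{\sqrt6}+2-\frac\gamma2=\frac{4+\sqrt6}3=K(1-\gamma).$$
Since $K(u+z)=K/2+K(1-\gamma)e$, we obtain $\Psi\ge0.09e^2\ge0$.

*Case $0\le z\le0.3$.* Here $u=u_0$. The second term of $H$ divided by $z$ is $(1+u_0z)/\sqrt{z(1-z)}$. Its logarithmic derivative is at most $u_0-0.8<0$, so the second term lies above its chord on $[0,0.3]$. The rest of $\Psi$ is concave in $z$. Therefore $\Psi(u_0,z)\ge\min\{\Psi(u_0,0),\Psi(u_0,0.3)\}$. The first value is $\sqrt{1-u_0^2}-Ku_0>0$, and the second is nonnegative by the previous case.

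*Case $0.7\le z<1$.* Here $u=-u_0$. The function $\sqrt{z/(1-z)}$ is convex for $z\ge1/4$, and its tangent at $3/4$ is $(8z-3)/\sqrt3$. Thus
$$\Psi\ge\sqrt{(1-u_0^2)(1+z)}+(1-u_0z)\frac{8z-3}{\sqrt3}-K(z-u_0).$$
The right side is concave on $[0.7,1]$. At $z=0.7$ it exceeds $1.296+1.392-2.655>0$. At $z=1$ it exceeds $1.406+2.588-3.990>0$. ∎

**The algorithm is well defined.** The matrix $M(\nu)$ has a zero top-left entry and a nonzero first row, so it is indefinite. Since $M(\mu)\succ0$, we get $e_{\min}<0<e_{\max}$. The matrix $M(\mu)+tM(\nu)$ is positive semidefinite exactly on $[t_-,t_+]$, and positive definite in the interior. By the Schur complement, the same holds for $\operatorname{Cov}_{\mu+t\nu}\phi$.

**Upper bound.** Probability distributions have positive semidefinite covariance matrices. Every compatible pair is therefore $(Q_{c+h},Q_{c-h})$ with $h>0$ and
$$0\le c-h\le\lambda_0\le c+h\le1.$$
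Let $b=Q_1\phi-Q_0\phi$, a positive multiple of $\nu\phi$. Let $S_j=\operatorname{Cov}_{Q_j}\phi\succeq0$ for $j=0,1$, and $T_\lambda=(1-\lambda)S_0+\lambda S_1$.

Scorers with $w^\top b\le0$ have risk 1, and we normalize the others by $w^\top b=1$. On this hyperplane, (2) reads
$$\operatorname{Var}_{Q_\lambda}(w^\top\phi)=w^\top T_\lambda w+\lambda(1-\lambda).$$
The normalized $\hat w$ therefore minimizes $w^\top T_{\hat\lambda}w$. By (4), an optimal scorer minimizes $w^\top T_cw$. Write $q=\hat w^\top T_c\hat w$ and $q^*=\min_{w^\top b=1}w^\top T_cw$.

Suppose that $T_{\hat\lambda}$ is singular. A null vector has $w^\top b\neq0$, because $\operatorname{Cov}_{Q_{\hat\lambda}}\phi\succ0$. Hence $\hat w^\top T_{\hat\lambda}\hat w=0$, so $q=0$ and $\hat w$ is optimal. Assume from now on that $T_{\hat\lambda}\succ0$. Then $T_c\succ0$ as well, since $0<c<1$.

Exchanging $S_0$ with $S_1$ and $\lambda$ with $1-\lambda$ preserves both (4) and the rule for $\hat\lambda$. We may thus assume $c\le1/2$. Put $z=1-2c\in[0,1)$ and $u=2\hat\lambda-1=U(1-\lambda_0)$. From $h\le c$ we get $\lambda_0\le2c$, that is, $z\le1-\lambda_0$. As $U$ is nonincreasing, $-u_0\le u\le U(z)$.

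The Kantorovich inequality (Horn and Johnson 2013) states that a symmetric matrix $G$ with spectrum between $g_1>0$ and $g_2>0$ satisfies
$$(v^\top Gv)(v^\top G^{-1}v)\le\frac{(g_1+g_2)^2}{4g_1g_2}\|v\|^4.$$
Take $G=T_{\hat\lambda}^{-1/2}T_cT_{\hat\lambda}^{-1/2}$, whose spectrum lies between $c/\hat\lambda$ and $(1-c)/(1-\hat\lambda)$, and take $v=T_{\hat\lambda}^{-1/2}b$. Since $q=v^\top Gv/\|v\|^4$ and $q^*=1/(v^\top G^{-1}v)$, we get
$$q\le\frac{q^*}{1-\tau^2},\qquad \tau=\frac{u+z}{1+uz}.$$
By (4),
$$\frac{R_{\rm sq}(\hat f)}{R^*_{\rm sq}}-1=\frac{2h^2(q-q^*)}{(q+c(1-c)+h^2)\,(q^*+c(1-c)-h^2)}.$$
The right side is nondecreasing in $q\ge q^*$ and in $h\in(0,c]$. Substitute $q=q^*/(1-\tau^2)$ and $h=c$, and use $(q^*+y)(q^*+y')\ge q^*(\sqrt y+\sqrt{y'})^2$. This bounds it by
$$\frac{2c^2\tau^2q^*}{(q^*+c(1-\tau^2))(q^*+cz)}\le\frac{(1-z)\tau^2}{(\sqrt{1-\tau^2}+\sqrt z)^2}=\frac{(u+z)^2}{H(u,z)^2}.$$
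By Lemma 7, this is at most $K^{-2}$.

**Lower bound.** Use the instances of Appendix B with all linear scorers. A scorer with $Q_1f\le Q_0f$ has risk 1. Every other scorer is a positive multiple of some $f_w$ with $w\in\mathbb R$.

Under I, (4) and (5) show that the risk is smallest at $w=c$ and increases for $w\ge c$. So every $w\ge1/2$ has ratio at least $R_{\rm sq}(f_{1/2})/R_{\rm sq}(f_c)$ under I. By symmetry, every $w\le1/2$ has at least the same ratio under II. As $c\downarrow1/4$, this ratio tends to
$$\frac{2\alpha+1}{2\alpha+2}\cdot\frac{3\alpha+4}{3\alpha+2}=1+\frac1{6\alpha+10+4/\alpha}.$$
At $\alpha=\sqrt{2/3}$ it equals $1+1/(10+4\sqrt6)=1+K^{-2}$.

**Empirical moments.** Every step of Algorithm 1 is locally Lipschitz in $(M(\mu),M(\nu))$. For Step 1 this follows from Weyl's inequality applied to $M(\mu)^{-1/2}M(\nu)M(\mu)^{-1/2}$. By (3), the risk is smooth in $w$ near $\hat w$. The empirical moments have error $O_P((\min_in_i)^{-1/2})$, which gives the last claim. ∎

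### D Proof of Theorem 4

The function $\Phi$ is nondecreasing in $A$ and nonincreasing in $v$ and $|B|$. It also satisfies $\Phi(sA,v,sB)=s\Phi(A,v,B)$. Put $\eta=2\epsilon/s$ and $\beta=|B|/s$. Since $s\le1$, every $f\in\mathcal F$ satisfies
$$\rho(f)\ge\hat J_\epsilon(f)/s\ge\Phi(\delta-\eta,\ \sigma^2+\eta,\ \beta+\eta)=:\Phi'.$$

Let $g=1-\mathcal E_{\rm sq}(f)$. We claim that $\Phi'\ge g-16\eta$, and we may assume $g>16\eta$. By (3), $\delta\ge g/2>\eta$, and by Theorem 1, $g\le\rho\le1$. Using $\rho^{-2}=4\sigma^2/\delta^2+\beta^2/\delta^4$ and the triangle inequality,
$$\frac{(1-\eta/\delta)^2}{\Phi'}\le\sqrt{\rho^{-2}+\frac{4\eta}{\delta^2}}+\frac\eta{\delta^2}\le\frac1\rho+\frac{3\eta}{\delta^2}\le\frac1g\Big(1+\frac{12\eta}g\Big).$$
Hence $\Phi'\ge g(1-4\eta/g)(1-12\eta/g)\ge g-16\eta$, as claimed.

For every $f\in\mathcal F$ we now have
$$\rho(\hat f)\ge\hat J_\epsilon(\hat f)/s\ge\hat J_\epsilon(f)/s\ge1-\mathcal E_{\rm sq}(f)-32\epsilon/s.$$
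Theorem 1 gives the risk bound.

For the Hilbert ball, let $Y_t$ be independent vectors of norm at most one and let $a_t$ be real weights. The norm of $\sum_ta_t(Y_t-\mathbb EY_t)$ has mean at most $\|a\|_2$. By the bounded differences inequality, it is at most $\|a\|_2(1+\sqrt{2\ln(4/\theta)})$ with probability at least $1-\theta/4$.

Apply this to $\phi/C_x$ and $\phi\otimes\phi/C_x^2$, each with the weights $\omega_i/n_i$ and with the weights $k_i/n_i$. Put $\zeta=\epsilon/(7C^2)$. With probability at least $1-\theta$, uniformly over $\mathcal F$, the errors in $\mu f$ and $\nu f$ are at most $C\zeta$, and those in $\mu(f^2)$ and $\nu(f^2)$ are at most $C^2\zeta$. Since $|f|\le C$ and $|\nu f|\le2C$, the errors in $A,\sigma^2,B$ are at most $C\zeta$, $3C^2\zeta$ and $7C^2\zeta$ respectively. ∎

### E Proof of Theorem 5

**(a)** The probability measures on $\Lambda$ form a compact segment. Let $Q_0,Q_1$ be its endpoints, oriented along $\nu$. They are determined by $p_1,\dots,p_m$. Every compatible pair is $(Q_y,Q_t)$ with $0\le t<y\le1$. With $\xi=1-y+t$,
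$$Q_y\otimes Q_t=(1-\xi)\,Q_1\otimes Q_0+\Gamma,$$
where
$$\Gamma=ty\,Q_1\otimes Q_1+(1-t)(1-y)\,Q_0\otimes Q_0+t(1-y)(Q_1\otimes Q_0+Q_0\otimes Q_1).$$
The measure $\Gamma$ is symmetric and has mass $\xi$. Let $r$ be the value of $R^*_\ell$ under $(Q_1,Q_0)$. Since $\ell(z)+\ell(-z)\ge2$, its value under $(Q_y,Q_t)$ satisfies $R^*_\ell\ge(1-\xi)r+\xi$.

Choose $f\in\mathcal F$ and $a\ge0$ such that $g=af$ has $\mathcal E_\ell(g)\le\min\{1,r+\varepsilon\}$ under $(Q_1,Q_0)$. For independent $X\sim Q_1$ and $X'\sim Q_0$, this gives $\mathbb EL(g(X)-g(X'))\le2$. Note that $\kappa\ge1/2$, by the hypothesis at $(0,0)$. We bound the expected loss of $g$ by $4\kappa$ under each component of $\Gamma$.

- Under $Q_1\otimes Q_0$, it is at most 1.
- Under $Q_0\otimes Q_1$, use $L(-z)\le\kappa L(0)L(z)=2\kappa L(z)$.
- Under $Q_1\otimes Q_1$, fix $x'$ with $\mathbb EL(g(X)-g(x'))\le2$. Apply the hypothesis to the independent variables $g(X_1)-g(x')$ and $g(X_2)-g(x')$.
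- Under $Q_0\otimes Q_0$, argue in the same way after fixing $x$ with $\mathbb EL(g(x)-g(X'))\le2$.

Thus $R_\ell(f)\le(1-\xi)(r+\varepsilon)+4\kappa\xi\le4\kappa R^*_\ell+\varepsilon$ under every compatible pair.

**(b)** Fix $\epsilon\in(0,1/8)$. Choose $b>0$ with $\ell(b)\le\epsilon^2$, and $\eta>0$ with $\ell\ge1/2$ on $[0,\eta]$. The ratio in the hypothesis is bounded on compact sets, so there is $z$ with $|z|\ge4b$ and
$$\ell(-\eta z/(4b))\ge2L(z)/\epsilon^3.$$
Put $\theta=\epsilon^2/L(z)$. Let $Q_0$ be the point mass at the origin. Let $Q_1$ give masses $1-\epsilon-\theta$, $\epsilon$ and $\theta$ to $(1,0)$, $(-1,1)$ and $(0,z/(2b))$ respectively. The pairs $(Q_1,Q_0)$ and $(Q_1,Q_\epsilon)$ are both compatible with $p_i=Q_{\lambda_i}$, for any $1\ge\lambda_1>\dots>\lambda_m\ge\epsilon$.

Under $(Q_1,Q_0)$, the weight vector $(b,2b)$ has risk at most $2\epsilon^2$. Any $w$ outside the cone $\{0<w_1<w_2\}$ gives a nonpositive score to $(1,0)$ or to $(-1,1)$, so its risk is at least $\epsilon$. Its ratio is therefore at least $1/(2\epsilon)$.

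Under $(Q_1,Q_\epsilon)$, let $w$ lie in the cone. There are two cases.

- If $w_1\le\eta$, the pair $((1,0),(0,0))$ has probability at least $1-3\epsilon\ge1/2$ and loss at least $1/2$.
- If $w_1>\eta$, the pair $((1,0),(0,z/(2b)))$ has probability at least $\epsilon\theta/2$. Its margin is $-yz$, where $y=w_2/(2b)-w_1/z\ge\eta/(4b)$. By convexity and $\ell(0)=1$, its loss is at least $2L(z)/\epsilon^3$, so it contributes at least 1 to $\mathcal E_\ell$.

The cone is closed under positive scaling, so every $w$ in it has $R_\ell\ge1/4$. On the other hand, the scorer $x_1$ has
$$R_\ell(x_1)\le\inf_{a>0}\Big\{\ell(a)+3\epsilon\max_{|t|\le2a}\ell(t)\Big\},$$
which tends to zero with $\epsilon$. Hence no finite factor is achievable on all these instances.

If $\ell$ is nonincreasing, then $L(z)\le2$ for $z\ge0$, while convexity gives $\ell(-\eta z)\to\infty$ as $z\to\infty$. So the hypothesis holds.

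**(c)** Suppose that $L(-z)\le C\,L(z)$ for all $z$, where necessarily $C\ge1$. By convexity and $L\ge1$,
$$L(y-y')\le\tfrac12\big(L(2y)+L(-2y')\big)\le CD\,L(y)L(y').$$
Part (a) then makes both prices finite.

Otherwise, fix $\eta>0$ and an integer $k\ge0$ with $2^k\eta\ge1$. Convexity gives
$$L(-z)\le\max\{L(0),L(-2^k\eta z)\}\le2D^kL(-\eta z).$$
Hence $\sup_z\ell(-\eta z)/L(z)=\infty$, and part (b) makes both prices infinite. ∎

### F Proof of Proposition 6

Let $Q_0=p_N$ be uniform on $(\pm\sqrt\theta,0)$. Let $Q_1=p_P$ give mass $1-\theta$ to $(1,-1)$ and mass $\theta$ to $(1,(2-\theta)/\theta)$. The difference of the class means is $(1,1)$. Let $\beta>0$ be the variance of $x_2$ under $p_P$. The scorer $x_1$ has AUC one and $R_{\rm sq}(x_1)=\theta/(1+\theta)<\theta$.

Each sub-problem of U$^m$-AUC minimizes the square loss for a pair $(Q_{c+h},Q_{c-h})$ with $h>0$ and $0<c\le\pi_1$. By (2) and (4), its solution is a positive multiple of $f_w=wx_1+(1-w)x_2$, where $w$ minimizes $(1-c)\theta w^2+c\beta(1-w)^2$. That is,
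$$w=\frac{c\beta}{(1-c)\theta+c\beta}.$$
Choose $\pi_0$ so that $w\le1/4$ whenever $c\le\pi_0$. The average of the $m-1$ solutions is then a positive multiple of some $f_w$ with $0\le w\le1/4$. This $f_w$ scores the positive point $(1,-1)$ at most $-1/2$, and scores both negative points above $-1/4$. Hence $R_{PN}\ge1-\theta$. ∎
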